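# Sustaining the Centralized Stochastic Rate on Any Network: Tight Bit Complexity at Fixed Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized decentralized methods can reach $O(1/k)$ error when only the global objective satisfies the restricted secant inequality (RSI). We ask how many bits this takes. Consider $n$ agents on a connected graph $\mathcal G$, with smooth costs on $\mathbb R^d$, bounded average noise variance, a unique minimizer and a fixed condition number. For $0<\varepsilon\le1$, we prove that keeping the mean-square error within a factor $1+\varepsilon$ of the centralized minimax value at all large times costs
$$\Theta\big(d\,\Lambda(\mathcal G)\,\varepsilon^{-1}\log K\big)$$
expected bits over the first $K$ iterations, as $K\to\infty$. Here $\Lambda(\mathcal G)$ is the sum of the covering numbers of $\mathcal G$ over all radii. It has order $n\log n$ on a ring and $n$ on a square grid. The lower bound holds for every interactive protocol that does not signal through timing. For fixed $\varepsilon$, the characterization extends to convex sets of minimizers and to the Polyak–Łojasiewicz (PL) inequality. The proof also shows that counting $n$ distributed bits has randomized communication complexity $\Theta(\Lambda(\mathcal G))$.

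## 1 Introduction

A network of $n$ agents draws $nk$ stochastic gradients in $k$ iterations. A single machine with all these samples attains squared error about $\sigma^2/(n\nu^2k)$, where $\sigma^2$ is the noise variance and $\nu$ is the RSI constant. Decentralized methods aim to give every agent this accuracy over links that carry few bits.

Sarkar et al. (2026) showed that a randomly quantized primal–dual method, `q-PDGD`, attains $O(1/k)$ error under global RSI, even when the local costs have different minimizers. Under PL they obtained convergence to a neighborhood. Their method sends a number of bits linear in the horizon, and their bounds depend on the graph through its Laplacian spectrum. They suggest adaptive bit scheduling as future work.

Behind their analysis lies a question about all algorithms: how many bits does the centralized rate require, and which property of the graph sets that number? We answer it for total communication, asymptotically in the horizon and at fixed condition number. Our contributions are:

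- **A lower bound for every graph.** Under a bound on the average noise variance, keeping even one agent within a factor $C>1$ of the centralized error requires $\Omega(d\Lambda(\mathcal G)\log K/\log C)$ expected bits on a random quadratic instance. Protocols may use arbitrary routing, coding and interaction, but may not signal through timing.
- **A matching method under RSI.** A quantized tree method, `q-TSGD`, attains the factor $1+\varepsilon$. With a unique minimizer, its cost matches the lower bound in $d$, $\varepsilon$, $K$ and $\mathcal G$ simultaneously.
- **PL and exact counting.** Under PL the method attains $O(1/(nk))$ objective error with the optimal order of bits in $d$, $K$ and $\mathcal G$. Our argument also determines the cost of counting on every graph, up to absolute constants.

## 2 Related Work

Dutta and Doan (2024) obtained $O(1/k)$ error under random quantization with a shared minimizer, an assumption that Sarkar et al. (2026) removed. With a server, logarithmic communication is known to suffice. Yu and Jin (2019) use growing batches to reach $O(\log K)$ rounds under PL, and Salgia et al. (2023) reach $O(d\log K)$ bits per client for strongly convex costs. Our algorithm combines growing batches with error feedback (Stich et al., 2018), difference coding (Mishchenko et al., 2019) and aggregation along a tree chosen for a concave cost (Goel and Estrin, 2003). None of these ingredients is new.

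Lower bounds are known for deterministic optimization problems (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021) and for bit-constrained statistical problems (Zhang et al., 2013; Kim, 2026). They do not distinguish among topologies. Tyurin (2026) studies running time under bandwidth limits, with lower bounds for a structured class of methods.

For computation over general graphs, the main tools are cut bounds (Ayaso et al., 2010; Su and El Gamal, 2010; Xu and Raginsky, 2017). Chattopadhyay et al. (2014) combine cuts through metric embeddings, generally at a logarithmic loss. Such a loss would erase the distinction we seek, since $\Lambda(\mathcal G)/n$ lies between $1$ and $O(\log n)$.

The closest earlier results concern special topologies and message orders. Yang et al. (2017) analyze the accumulation of distortion in one-way aggregation on trees. Braverman et al. (2020) prove a logarithmic memory bound for the streaming coin problem, and Braverman et al. (2024) extend it to several passes. We borrow from the coin problem the idea that a message carries information about inputs at every distance scale. The new step is to make these contributions add up on an arbitrary graph, under arbitrary interaction. The geometric part is analogous to the fact that a curve of finite length is flat at most locations and scales (Jones, 1990).

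## 3 Notations & Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}_S$ for projection onto a closed convex set $S$. Entropy $H$ and mutual information $I$ are in nats. Unless stated otherwise, $O(\cdot)$, $\Theta(\cdot)$ and $c_1,c_2,c_3$ involve only absolute positive constants.

Let $F$ be differentiable, with minimum value $F^*$ and minimizer set $X^*$.

**Definition 1.** For convex $X^*$, $F$ satisfies RSI with constant $\nu>0$ if, for all $x$,
$$\langle\nabla F(x),x-\mathrm{Proj}_{X^*}(x)\rangle\ge\nu\|x-\mathrm{Proj}_{X^*}(x)\|^2.$$

**Definition 2.** $F$ satisfies PL with constant $\nu>0$ if $\|\nabla F(x)\|^2\ge2\nu(F(x)-F^*)$ for all $x$.

**Definition 3.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ vertices, with hop distance $\mathrm{dist}$. Let $N_r$ be the least number of closed balls of radius $r$ that cover $\mathcal V$. The *covering sum* is
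$$\Lambda(\mathcal G)=\sum_{r=0}^{\mathrm{diam}(\mathcal G)}N_r .$$

## 4 Problem Setup and the `q-TSGD` Algorithm

The agents are the vertices of $\mathcal G$. Agent $i$ has a cost $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize
$$F(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Sarkar et al. use the sum instead of the average, so their $\nu$ is $n$ times ours.

**Network Model.** In each iteration, every agent queries one stochastic gradient at a point of its choice. A predetermined finite number of synchronous communication rounds follows. Agent $i$'s estimate after $k$ iterations is $x_i(k)$. Agents know the graph and the problem constants. They may use public coins, private coins and unlimited computation.

A message on a link is a binary string from a prefix-free set. This set may depend on the round, the public coins and the earlier traffic on that link. It may consist of the empty string alone, in which case the link is idle. This convention prevents silence from carrying free information. We write $B(K)$ for the total number of bits sent on all links in the first $K$ iterations.

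**Random Quantization Model.** The quantizer $Q_\delta$ rounds each coordinate independently and without bias to an adjacent point of $\delta\mathbb Z$. Thus
$$\mathbb E\,Q_\delta(x)=x,\qquad \mathbb E\|Q_\delta(x)-x\|^2\le d\delta^2/4.$$
An integer $z$ is sent with a prefix-free code of length $O(1+\ln(1+|z|))$ (Elias, 1975), so no bounded quantizer range is needed.

### 4.1 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $X^*\neq\emptyset$.

**Assumption 2.** $X^*$ is convex and $F$ satisfies RSI with constant $\nu\le L$.

**Assumption 3.** $F$ satisfies PL with constant $\nu\le L$.

**Assumption 4.** Given the costs and the history, the agents' gradient errors are independent and have mean zero. Agent $i$'s error has second moment at most $\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$ and $\sigma>0$.

Put $\kappa=L/\nu$. The local costs need not be convex or share a minimizer.

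The costs may be drawn at random before the run, with deterministic constants $L,\nu,\sigma_i$. In that case we require finite second moments for each $\|\nabla f_i(0)\|$ and for the distance from $0$ to $X^*$. All expectations then include this draw.

The algorithm uses the following tree.

**Lemma 1.** *For any root $o$, there is a spanning tree with the following property. If the agents hold integers $z_i$, passing exact subtree sums to $o$ costs*
$$O\Big(\Lambda(\mathcal G)+n\ln\big(1+\tfrac1n\textstyle\sum_i|z_i|\big)\Big)\ \text{bits}.$$

### 4.2 Quantized Tree SGD

Given $\varepsilon\in(0,1]$ and a resolution parameter $\rho\in(0,1]$, set
$$\eta=\varepsilon/16,\qquad \alpha=\eta/\kappa^2,\qquad h=\alpha/\nu,\qquad \lambda=1+\alpha.$$
Let $\delta_t$ be the largest integer power of two not exceeding $\rho\sigma/\sqrt{d\lambda^t}$. Initialize $x_0,e_{i,0},q_{i,-1},\tilde e_0$ to zero.

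> **`q-TSGD`, epoch $t=0,1,\dots$**
>
> 1. Agent $i$ averages $\lceil\lambda^t\rceil$ stochastic gradients at $x_t$ to obtain $g_{i,t}$. It sets
> $$q_{i,t}=Q_{\delta_t}(g_{i,t}+e_{i,t}),\qquad e_{i,t+1}=g_{i,t}+e_{i,t}-q_{i,t}.$$
> 2. The integer vectors $z_{i,t}=(q_{i,t}-q_{i,t-1})/\delta_t$ are summed along the tree of Lemma 1. The root recovers $\bar q_t=\frac1n\sum_iq_{i,t}$.
> 3. The root sets
> $$p_t=Q_{\delta_t/\sqrt n}(\bar q_t+\tilde e_t),\qquad \tilde e_{t+1}=\bar q_t+\tilde e_t-p_t,$$
> and sends the integer vector $\sqrt n\,p_t/\delta_t$ down the tree.
> 4. Every agent sets $x_{t+1}=x_t-hp_t$.

Steps 2 and 3 are allotted $2n$ iterations, with one communication round per iteration and a fixed schedule. Throughout epoch $t$, every agent's estimate is $x_t$.

**Remark 1.** The second rounding matters. Broadcasting the exact sum could cost order $dn\log n$ bits on any graph.

## 5 Key Results and Convergence Analysis

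**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and run `q-TSGD` with $\rho^2=\eta$. For all $i$ and all sufficiently large $k$,*
$$\mathbb E\|x_i(k)-\mathrm{Proj}_{X^*}(x_i(k))\|^2\le(1+\varepsilon)\frac{\sigma^2}{n\nu^2k}.\tag{1}$$
*Moreover,*
$$\limsup_{K\to\infty}\frac{\mathbb EB(K)}{\ln K}\le\frac{c_1\kappa^2d}{\varepsilon}\Big(\Lambda(\mathcal G)+n\ln\frac2\varepsilon\Big).\tag{2}$$
*If the minimizer is unique, then $\rho=1$ gives (1), and gives (2) without the term $n\ln(2/\varepsilon)$.*

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and run `q-TSGD` with $\rho^2=\eta$. Then (2) holds, and for all $i$ and all sufficiently large $k$,*
$$\mathbb E[F(x_i(k))-F^*]\le(1+\varepsilon)\frac{L\sigma^2}{2n\nu^2k}.\tag{3}$$

Our main result is the converse.

**Theorem 3.** *Fix $\mathcal G$, an agent $o$, a dimension $d$, and $\nu,\sigma>0$. There is a random instance*
$$f_i(x)=\tfrac\nu2\|x-\theta_i\|^2,$$
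*with Gaussian centers and Gaussian noise satisfying Assumption 4, for which the following holds. For any $C>1$, every protocol satisfying*
$$\mathbb E\|x_o(k)-x^*\|^2\le\frac{C\sigma^2}{n\nu^2k}\quad\text{for all sufficiently large }k$$
*has*
$$\liminf_{K\to\infty}\frac{\mathbb EB(K)}{\ln K}\ge c_2\frac{d\,\Lambda(\mathcal G)}{\ln C}.$$
*On rings and paths, the instance can be chosen with $\sigma_i=\sigma$ for every $i$.*

On this instance, the best error with unrestricted communication is $\sigma^2/(n\nu^2(k+1))$. The benchmark in (1) is therefore the centralized minimax error, including its leading constant.

**Corollary 1.** *Fix $\kappa$ and let Assumptions 1 and 4 hold. Among protocols that meet the stated guarantee on every instance, consider the least worst-case value of $\limsup_K\mathbb EB(K)/\ln K$.*

1. *For (1), under RSI with a unique minimizer, it is $\Theta(d\Lambda(\mathcal G)/\varepsilon)$ for $0<\varepsilon\le1$. The constants depend only on $\kappa$.*
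2. *For (1) under Assumption 2, or (3) under Assumption 3, it is $\Theta(d\Lambda(\mathcal G))$. The constants depend only on $\kappa$ and $\varepsilon$.*

This follows from Theorems 1–3, with $C=1+\varepsilon$ for (1) and $C=\kappa(1+\varepsilon)$ for (3).

**Remark 2 (A common variance bound).** Sarkar et al. assume $\sigma_i\le\sigma$ for every agent. Theorem 3 applies unchanged in that setting on rings and paths. On general graphs our instance has $\sigma_i^2\le(1+\log_3n)\sigma^2$. Rescaling the noise gives the lower bound under their assumption, with $\ln C$ replaced by $\ln(C(1+\log_3n))$.

The same argument applies to a problem with no optimization in it.

**Theorem 4.** *Suppose each agent holds one bit, and agent $o$ must output the number of ones with probability at least $2/3$ on every input. In the network model above, the optimal worst-case expected number of bits is $\Theta(\Lambda(\mathcal G))$.*

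### 5.1 Proof Sketches of Key Results

*Proof Sketch of Theorems 1 and 2.* Subtracting the stored rounding errors from $x_t$ gives a sequence that follows unquantized minibatch steps. One Lyapunov recursion covers both RSI and PL. The transmitted integers have mean square $O(\rho^{-2})$, so Lemma 1 bounds the cost of each of the $O(\alpha^{-1}\ln K)$ epochs. See Appendix A.2.

*Proof Sketch of Theorems 3 and 4.* An accurate agent must track the centralized posterior mean. Each time $k$ grows by a suitable factor, the network must therefore approximate a new sum of independent Gaussians.

To bound the cost of one sum, we slice the graph by distance from $o$. Each connected component of a slice must reveal its contribution through the two bounding cuts. An entropy inequality adds this information over all slice thicknesses while charging each link only twice. A decomposition of the graph into shortest paths then shows that there are enough components to recover $\Lambda(\mathcal G)$. See Appendices A.3–A.7.

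## 6 Examples

Direct estimates of the covering numbers give the following values.

| Graph | Order of $\Lambda(\mathcal G)$ |
|---|---|
| Ring or path | $n\log n$ |
| $w\times(n/w)$ grid, $w\le\sqrt n$ | $n+(n/w)\log(n/w^2)$ |
| Balanced binary tree | $n$ |
| Any graph of bounded diameter | $n$ |

**Spectral quantities.** A ring and two equal cliques joined by an edge both have Laplacian condition number $\Theta(n^2)$. Their optimal bit costs differ by a factor of order $\log n$.

**A fixed bit budget.** Allow $b\,dn\ln K$ expected bits asymptotically, under RSI. On a square grid, $b=O(\kappa^2)$ keeps the error within twice the centralized value. On a ring, Theorem 3 forces an error ratio $C\ge n^{\Omega(1/b)}$. The logarithmic difference in cost thus becomes a polynomial difference in accuracy.

## 7 Conclusion

At fixed condition number and bounded average noise variance, the covering sum determines the asymptotic number of bits needed to sustain the centralized stochastic rate. Aggregation along one well-chosen spanning tree is optimal up to constants. We have not determined the dependence on $\kappa$, the best transient, or the optimal load on an individual link.

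## A Detailed Proofs

### A.1 A Path Decomposition and Proof of Lemma 1

Start with $U_0=\{o\}$. Given $U_{p-1}\ne\mathcal V$, take a vertex at maximum distance $\ell_p$ from $U_{p-1}$, and a shortest path from it to $U_{p-1}$. Call the endpoint in $U_{p-1}$ the *foot*. Let $P_p$ consist of the other $\ell_p$ vertices, and put $U_p=U_{p-1}\cup P_p$. The lengths $\ell_p$ are nonincreasing and sum to $n-1$.

The *height* of $v\in P_p$ is its distance to the foot, which equals $\mathrm{dist}(v,U_{p-1})$. Define
$$j(v)=\lfloor\log_3\ell_p\rfloor\quad(v\in P_p),\qquad W=\sum_{v\ne o}(1+j(v)).$$
For an integer $r\ge1$, let
$$U(r)=\{o\}\cup\bigcup_{\ell_p\ge r}P_p,\qquad u(r)=|U(r)|-1.$$
The set $U(r)$ is connected, and every vertex is within distance $r-1$ of it.

**Lemma 2.** $W=\Theta(\Lambda(\mathcal G))$.

*Proof.* First note that $W\ge n/2$ and
$$\sum_{r\ge1}\frac{u(r)}r=\sum_p\ell_p\sum_{r\le\ell_p}\frac1r=\Theta(W).$$
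Mark the vertices of heights $r,2r,\dots$ on every path. There are between $u(r)/(2r)$ and $u(r)/r$ marks. Any two are at distance at least $r$. On one path this holds because the path is shortest. On different paths it follows from the height of the mark on the later path.

Every vertex is within $2r$ of a mark or of $o$. Hence
$$N_{2r}\le1+u(r)/r,\qquad N_{\lfloor(r-1)/2\rfloor}\ge u(r)/(2r).$$
Sum over $1\le r\le\mathrm{diam}(\mathcal G)$, using $N_1\le N_0=n$ and $N_{2r+1}\le N_{2r}$. ∎

*Proof of Lemma 1.* We first route one unit from every $v\ne o$ to $o$, paying $\ln(1+\text{load})$ for each hop.

Let $R_i=2^{2^i-1}$, so that $U(R_0)=\mathcal V$. While $R_i\le\ell_1$, stage $i$ moves all units from $U(R_i)$ into $U(R_{i+1})$. Write $u=u(R_i)$ and $R=R_{i+1}$.

Take a closed walk of length $2u$ that starts at $o$ and visits all of $U(R_i)$. Cut it into pieces of length $R$, with a possibly shorter last piece ending at $o$. Along each piece, collect the units not already collected in this stage. From the end of each full piece, carry its load to $U(R)$ along a shortest path.

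This takes at most $4u$ hops, and each unit travels at most $2R$ hops. By concavity, the stage costs at most
$$4u\ln\Big(1+\frac{Rn}{2u}\Big)\le4u\ln(1+R^2)+\frac{2n}R .$$
Here $\ln(1+R_{i+1}^2)\le2^{i+2}$, and $\sum_{i:R_i\le\ell}2^i\le2(1+\log_2\ell)$. All stages together therefore cost $O(W)$.

By subadditivity of $\ln(1+\cdot)$, the combined flow $\phi$ satisfies $\sum_{\text{arcs }a}\ln(1+\phi_a)=O(W)$. Every nonnegative flow with these supplies is a convex combination of extreme flows plus a nonnegative circulation. The extreme flows are spanning trees directed toward $o$. Since the cost is increasing and concave, some tree has subtree sizes $n_v$ with
$$\sum_{v\ne o}\ln(1+n_v)=O(W).$$

Now let $Z=\frac1n\sum_i|z_i|$, and let $a_v$ be the average of $|z_i|$ over the subtree of $v$. The maximal subtrees with average above $t$ are disjoint, so at most $nZ/t$ vertices have $a_v>t$. Therefore
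$$\sum_v\ln(1+a_v)\le\int_0^\infty\frac{\min\{n,nZ/t\}}{1+t}\,dt\le n\ln(1+Z)+n.$$
The sum sent by $v$ has magnitude at most $n_va_v$, and $1+n_va_v\le(1+n_v)(1+a_v)$. Lemma 2 completes the proof. ∎

### A.2 Proof of Theorems 1 and 2

Let $V(x)=\|x-\mathrm{Proj}_{X^*}(x)\|^2$ under RSI, and $V(x)=\frac2L(F(x)-F^*)$ under PL. In both cases $\nabla V$ is $2$-Lipschitz, and
$$\langle\nabla V,\nabla F\rangle\ge2\nu V,\qquad\|\nabla F\|^2\le L^2V.\tag{4}$$

**Removing the rounding errors.** Put
$$s_t=\frac{\sigma^2}{n\lambda^t},\qquad \bar g_t=\frac1n\sum_ig_{i,t},\qquad w_t=\tilde e_t+\frac1n\sum_ie_{i,t},\qquad y_t=x_t-hw_t.$$
The updates give $p_t=\bar g_t+w_t-w_{t+1}$, so $y_{t+1}=y_t-h\bar g_t$. Given the past, $\bar g_t$ has mean $\nabla F(x_t)$ and variance at most $s_t$.

The point $y_{t+1}$ is determined before the roundings of epoch $t$. Their errors are conditionally centered and uncorrelated. Hence $w_{t+1}$ is centered given $y_{t+1}$ and the costs, and
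$$\mathbb E\|w_{t+1}\|^2\le\frac{d\delta_t^2}{2n}\le\frac{\rho^2s_t}2\le\rho^2s_{t+1}.$$
With $a_t=\mathbb EV(y_t)$ and $b_t=\mathbb EV(x_t)$, smoothness of $V$ now gives
$$|a_t-b_t|\le h^2s_t.\tag{5}$$

**One step.** Smoothness, (4) and $h^2L^2=\eta\alpha$ give
$$a_{t+1}\le a_t-(2-\eta)\alpha b_t+h^2s_t+D_t,$$
where
$$D_t=h\,\mathbb E\langle\nabla V(x_t)-\nabla V(y_t),\nabla F(x_t)\rangle.$$
If $\rho^2=\eta$, then
$$D_t\le2hL\,\mathbb E\big[\|hw_t\|\sqrt{V(x_t)}\big]\le\eta\alpha b_t+\eta h^2s_t.$$
Under RSI with a unique minimizer, $\nabla V(x_t)-\nabla V(y_t)=2hw_t$. Since $w_t$ is centered, even $\rho=1$ gives
$$D_t=2h^2\mathbb E\langle w_t,\nabla F(x_t)-\nabla F(y_t)\rangle\le2Lh^3s_t\le2\eta h^2s_t.$$
In either case, (5) and $\alpha\le\eta$ yield
$$a_{t+1}\le\big(1-2\alpha(1-\eta)\big)a_t+(1+4\eta)h^2s_t.$$

**The rate.** Since $\lambda(1-2\alpha(1-\eta))\le1-\alpha(1-2\eta)$, this recursion and (5) imply
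$$\limsup_t\frac{\nu^2b_t}{s_t}\le\frac{\alpha\lambda(1+4\eta)}{1-2\eta}+\alpha^2.\tag{6}$$
During epoch $t$ we have $k\le(1+o(1))\lambda^{t+1}/\alpha$. Therefore
$$\limsup_k\frac{n\nu^2k}{\sigma^2}\,\mathbb EV(x_i(k))\le\frac{(1+\eta)^2(1+4\eta)}{1-2\eta}+\eta(1+\eta)\le1+11\eta<1+\varepsilon.$$
This proves (1) and (3).

**The bits.** For large $t$, (4) and (6) give $\mathbb E\|\nabla F(x_t)\|^2=O(s_t)$. Hence $\mathbb E\|p_t\|^2=O(s_t)$.

The difference $q_{i,t}-q_{i,t-1}$ consists of two batch errors, three stored rounding errors, and $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. The last term has norm at most $Lh\|p_{t-1}\|\le\|p_{t-1}\|$. Thus
$$\frac1n\sum_i\mathbb E\|q_{i,t}-q_{i,t-1}\|^2=O(ns_t).$$
Since $\delta_t^2\ge\rho^2ns_t/(4d)$, the coordinates of the $z_{i,t}$ have average second moment $O(\rho^{-2})$. The same holds for $\sqrt n\,p_t/\delta_t$.

By Lemma 1 and Jensen's inequality, every sufficiently late epoch costs
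$$O\big(d\,(\Lambda(\mathcal G)+n\ln(2/\rho))\big)$$
expected bits. Earlier epochs have finite expected cost by the moment assumptions. At most $1+\ln K/\ln\lambda$ epochs begin by iteration $K$, and $1/\ln\lambda=O(\kappa^2/\varepsilon)$. Since $\Lambda(\mathcal G)\ge n$, both bit bounds follow. ∎

### A.3 Long Paths Are Isolated at Most Scales

Write $|v|=\mathrm{dist}(o,v)$ for the *depth* of $v$. A vertex $v\in P_p$ with $\ell_p\ge r$ is *$r$-regular* if every vertex of $U(r)$ within distance $16r$ of $v$ lies on $P_p$.

**Lemma 3.** *There are at most $194n$ pairs $(v,j)$ with $1\le j\le j(v)$ for which $v$ is not $3^j$-regular.*

*Proof.* Fix $r$, and let $m(r)$ be the number of paths of length at least $r$. At most $64r\,m(r)$ vertices on these paths have height at most $64r$.

Let $v\in P_p$ be irregular, with height above $64r$. Some $v'\in U(r)\setminus P_p$ is within $16r$ of $v$. The height of $v$ excludes $v'\in U_{p-1}$, so $v'\in P_{p'}$ for some $p'>p$. Since $v\in U_{p'-1}$, the height of $v'$ is at most $16r$. Hence $v$ is within $32r$ of the foot of $P_{p'}$.

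For fixed $p'$, any two such vertices $v$ are within $64r$ of each other. Their heights then force them onto one path, so there are at most $64r+1$ of them.

Thus at most $129r\,m(r)$ vertices are irregular at scale $r$. Summing over $r=3^j$ gives at most $129\cdot\frac32\sum_p\ell_p\le194n$. ∎

**Lemma 4.** *Let $A$ be a connected set whose depths differ by less than $r$. If $A$ contains an $r$-regular vertex, then $o\notin A$ and $|A\cap U(r)|\le31r$.*

*Proof.* Let $v\in A\cap P_p$ be regular. It suffices to show that $A$ lies within distance $15r$ of $v$. Otherwise, $A$ contains a path $\mathcal P$ from $v$ to a vertex at distance exactly $15r$, staying within that distance.

For any $x$ within $15r$ of $v$, choose a nearest point of $U(r)$. By regularity, it lies on $P_p$. Let $\psi(x)$ be its signed position along $P_p$, with $\psi(v)=0$. Since $P_p$ is a shortest path,
$$\big|\,|\psi(x)-\psi(y)|-\mathrm{dist}(x,y)\,\big|\le2(r-1).\tag{7}$$
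Choose the sign so that $\psi\ge14r$ at the end of $\mathcal P$. Along $\mathcal P$, $\psi$ changes by at most $2r$ per step. So every number in $[0,14r]$ is within $r$ of a value of $\psi$ on $\mathcal P$.

Choose $w\in\mathcal P$ with $|\psi(w)-7r|\le r$. Then $\mathrm{dist}(v,w)\le9r$. Regularity gives $|v|>16r$, so we can walk $4r$ steps from $w$ along a shortest path to $o$. The endpoint $z$ satisfies $|z|=|w|-4r$ and $\mathrm{dist}(v,z)\le13r$.

By (7), $\psi(z)\in[0,14r]$. Hence some $x\in\mathcal P$ has $|\psi(x)-\psi(z)|\le r$, and (7) gives $\mathrm{dist}(x,z)\le3r$. Then $|x|\le|w|-r$, contradicting the assumption on $A$. ∎

### A.4 Information Inequalities

In this subsection and the next, consider a deterministic protocol with finitely many rounds, independent inputs $\omega_v$, and expected cost $B<\infty$. Let $\Pi_e$ be the transcript of link $e$. Prefix-freeness gives
$$\sum_eH(\Pi_e)\le B.$$
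For $A\subseteq\mathcal V$, let $\Pi_{\partial A}$ be the transcripts of the links between $A$ and its complement. We use the standard rectangle property:

**(R)** *For any partition of $\mathcal V$, the inputs of the parts are independent given the traffic between parts. The conditional law of the inputs of a part $A$ equals their law given $\Pi_{\partial A}$.*

To verify this, fix a candidate transcript. By induction on rounds, it occurs exactly when each part, fed the prescribed incoming messages, produces the prescribed outgoing ones. This is a product event, and the factor for $A$ involves only its inputs and its boundary transcript.

Let $X_v\in\mathbb R^d$ be a function of $\omega_v$. Assume that all coordinates $X_{v,l}$ are independent and centered, with variance $\mu_v$, and that $\mathbb Ee^{tX_{v,l}}\le e^{t^2\mu_v/2}$ for all real $t$. Gaussians and uniform signs qualify. Write
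$$\mu(A)=\sum_{v\in A}\mu_v,\qquad S_{A,l}=\sum_{v\in A}X_{v,l}.$$

For $a\in\mathbb Z$, let $T_a$ be the traffic between depths $a-1$ and $a$. These cuts are disjoint, so $\sum_aH(T_a)\le B$. Let $X_{[a,b)}$ collect the $X_v$ with $a\le|v|<b$. For $j\ge1$ and $r=3^{j-1}$, define
$$I_j(a)=I\big(X_{[a+r,a+2r)};\,T_a,T_{a+3r}\big).$$

**Lemma 5.** $\sum_{j\ge1}\sum_{a\in\mathbb Z}I_j(a)\le2B$.

*Proof.* Put $X'=X_{[a+r,a+2r)}$ and $b=a+3r$. Then
$$I_j(a)=I(X';T_a)+I(X';T_b\mid T_a).$$
For fixed $a$, the intervals $[a+r,a+2r)$ are disjoint as $j$ varies. By independence, the first terms sum over $j$ to at most $H(T_a)$.

For the second term, apply (R) to the cut between depths $b-r-1$ and $b-r$. It shows that $T_b$ is independent of $(X',T_a)$ given $T_{b-r}$. Hence
$$I(X';T_b\mid T_a)\le H(T_b\mid T_{b-3r})-H(T_b\mid T_{b-r}).$$
For fixed $b$, these differences telescope over $j$ to at most $H(T_b)$. Now sum over $a$ and $b$, respectively. ∎

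Set $\Gamma=3^{300}$ and $\beta=1/(4\Gamma)$. Call a set $A\not\ni o$ *hidden in coordinate $l$* if
$$\mathbb E\,\mathrm{Var}(S_{A,l}\mid\Pi_{\partial A})>\beta\mu(A).$$

**Lemma 6.** *Suppose $A\not\ni o$ is not hidden in coordinate $l$, and $A'\subseteq A$ has $\mu(A')\ge\mu(A)/\Gamma>0$. Then $I(S_{A',l};\Pi_{\partial A})\ge1/(8\Gamma)$.*

*Proof.* Let $Y=\mathbb E[S_{A,l}\mid\Pi_{\partial A}]$ and $Y'=\mathbb E[S_{A',l}\mid\Pi_{\partial A}]$. By Cauchy–Schwarz,
$$\mathbb E[Y'Y]=\mathbb E[S_{A',l}Y]\ge\mu(A')-\sqrt{\mu(A')\beta\mu(A)}\ge\mu(A')/2.$$
Since $\mathbb EY^2\le\mu(A)$, this gives $\mathbb EY'^2\ge\mu(A')/(4\Gamma)$.

By the variational formula for relative entropy, a law with mean $y$ has divergence at least
$$\sup_t\{ty-t^2\mu(A')/2\}=\frac{y^2}{2\mu(A')}$$
from the law of $S_{A',l}$. Average this over the conditional laws given $\Pi_{\partial A}$. ∎

### A.5 The Cost of One Sum

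Call coordinate $l$ *good* if every family of disjoint sets hidden in coordinate $l$ has a union $A^*$ with
$$\sum_{v\in A^*}(1+j(v))\le W/24000.$$

**Proposition 1.** *If $\mu_v\ge1$ for all $v$, $\mu(\mathcal V)\le3W$, and $g$ coordinates are good, then $B\ge c_3gW$.*

*Proof.* **Case $W\le6000n$.** In a good coordinate, at most $n/4$ singletons are hidden. So at least $n/4$ singletons $\{v\}$ with $v\ne o$ are not hidden. Lemma 6 and independence of the coordinates give
$$2B\ge\sum_vH(\Pi_{\partial\{v\}})\ge\frac{gn}{32\Gamma},$$
which suffices.

**Case $W>6000n$.** Let $J=\max_vj(v)$, and choose a shift $s$ uniformly from $\{0,\dots,3^J-1\}$. A *$j$-band* consists of the vertices with depths in $[a,a+3^j)$, where $a\equiv s\pmod{3^j}$. A *$j$-cell* is a connected component of a $j$-band. Write $A_j(v)$ for the $j$-cell containing $v$. For fixed $s$, any two cells are nested or disjoint.

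Fix a good coordinate $l$. There are $W-(n-1)$ pairs $(v,j)$ with $1\le j\le j(v)$. Call such a pair *useful* if:

- (a) $v$ lies in the middle third of its $j$-band;
- (b) $v$ is $3^j$-regular;
- (c) $\mu(A_j(v))\le\Gamma\mu(A_{j-1}(v))$;
- (d) $A_j(v)$ is not hidden in coordinate $l$.

Each pair satisfies (a) with probability $1/3$. By Lemma 3, at most $194n$ pairs fail (b). If (b) holds, Lemma 4 shows that $A_j(v)$ avoids $o$ and contains the vertices of at most $31\cdot3^j$ pairs at scale $j$. We now count the pairs that satisfy (b) but fail (c) or (d), for any fixed $s$.

*Failure of (c).* Call a $j$-cell *heavy* if its $\mu$-mass exceeds $3^{10j}$. There are at most $3W\cdot3^{-10j}$ heavy $j$-cells. Among pairs satisfying (b), they account for at most
$$93W\sum_{j\ge1}3^{-9j}\le W/30.$$

For the remaining pairs, fix $v$ and let $j^*\le j(v)$ be the largest index for which $A_{j^*}(v)$ is not heavy. Along the chain $A_0(v)\subseteq\dots\subseteq A_{j^*}(v)$, the mass grows from at least $1$ to at most $3^{10j^*}$. So at most $j^*/30$ steps multiply it by more than $\Gamma$. Summing over $v$ gives at most $W/30$ further pairs.

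*Failure of (d).* The vertex of such a pair lies in a maximal hidden cell. These cells are disjoint. Since $l$ is good, there are at most $W/30$ such pairs.

The expected number of useful pairs is therefore at least
$$\frac{W-n}3-194n-\frac W{10}\ge\frac W5.\tag{8}$$

Let $M_j(s,l)$ be the number of useful pairs at scale $j$. They occupy at least $M_j(s,l)/(31\cdot3^j)$ distinct $j$-cells. In each such cell $A$, choose one useful $v$ and put $A'=A_{j-1}(v)$. By (c) and (d), Lemma 6 applies to $A'\subseteq A$.

Suppose $A$ lies in the band starting at depth $a$. By (a), $A'$ lies in the middle third of that band. Since $A$ is a component of the band, $\Pi_{\partial A}$ is part of $(T_a,T_{a+3^j})$. The sums $S_{A',l}$ are independent across cells and coordinates, so their mutual informations with these two cuts add up to at most $I_j(a)$. Thus
$$3^j\sum_{a\equiv s\ (\mathrm{mod}\ 3^j)}I_j(a)\ge\frac1{248\Gamma}\sum_{l\text{ good}}M_j(s,l).$$
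Averaging over $s$ turns the left side into $\sum_aI_j(a)$. Sum over $1\le j\le J$ and apply Lemma 5 and (8) to obtain
$$2B\ge\frac{gW}{1240\Gamma}.\qquad∎$$

**Corollary 2.** *Let $\delta_*=\beta/144000$. Suppose $\mu_o\ge1$, $\mu_v\ge1+j(v)$ for $v\ne o$, and $\mu(\mathcal V)\le3W$. If agent $o$ outputs $Y$ with*
$$\mathbb E\Big\|Y-\sum_vX_v\Big\|^2\le\delta_*d\,\mu(\mathcal V),$$
*then $B\ge c_3dW/2$.*

*Proof.* At least $d/2$ coordinates have mean-square error at most $6\delta_*W$. Fix one such $l$, and let $A_1,\dots,A_m$ be disjoint sets hidden in coordinate $l$.

Apply (R) to the partition consisting of these sets and the remaining vertices, which include $o$. Condition on the traffic between parts and on the inputs of the remaining vertices. This determines $Y$ and leaves the $S_{A_i,l}$ independent. Therefore
$$6\delta_*W\ge\sum_i\mathbb E\,\mathrm{Var}(S_{A_i,l}\mid\Pi_{\partial A_i})\ge\beta\sum_i\mu(A_i).$$
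Since $\mu_v\ge1+j(v)$, coordinate $l$ is good. Apply Proposition 1. ∎

### A.6 Proof of Theorem 3

**The instance.** Take $\mu_o=1$ and $\mu_v=1+j(v)$ otherwise. On a ring or path, take instead $\mu_v=1+\lfloor\log_3\ell_1\rfloor$ for all $v$. There $\ell_1\ge n/3$, so both choices satisfy the conditions of Corollary 2.

Set $\tau=n\sigma^2/(\nu^2d\,\mu(\mathcal V))$. Draw all $\theta_i$ and $\xi_{i,k}$ independently from $\mathcal N(0,\tau\mu_iI_d)$, and put $Z_{i,k}=\theta_i+\xi_{i,k}$. Agent $i$'s $k$-th query, at a point $x$, returns $\nu(x-Z_{i,k})$. The noise variances $\sigma_i^2=\nu^2d\tau\mu_i$ average to $\sigma^2$, and $x^*=\frac1n\sum_i\theta_i$.

After $k$ samples, $\theta_i$ has posterior mean
$$m_i(k)=\frac1{k+1}\sum_{t\le k}Z_{i,t}$$
and posterior covariance $\tau\mu_iI_d/(k+1)$. Write $\bar m(k)=\frac1n\sum_im_i(k)$ and $\mathcal R=\sigma^2/(n\nu^2)$. Then $\mathbb E\|\bar m(k)-x^*\|^2=\mathcal R/(k+1)$.

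**Tracking the posterior mean.** The estimate $x_o(k)$ is a function of the coins and of all agents' first $k$ samples. By orthogonality of conditional expectation, for all large $k$,
$$\mathbb E\|x_o(k)-\bar m(k)\|^2\le\mathcal R\Big(\frac Ck-\frac1{k+1}\Big)\le\frac{4(C-1)\mathcal R}{k+1}.\tag{9}$$

Put $\gamma=1+8(C-1)/\delta_*$. Starting from a sufficiently large $k_0$, define $k_t+1=\lceil\gamma(k_{t-1}+1)\rceil$. Then
$$\Delta_t:=\frac1{k_{t-1}+1}-\frac1{k_t+1}\ge\frac{\gamma-1}{k_t+1}.\tag{10}$$

**One time window.** Condition on all coins and on all samples up to iteration $k_{t-1}$. During iterations $k_{t-1}+1,\dots,k_t$, the agents run a deterministic protocol whose inputs are their new samples. These inputs are independent across agents. The vectors
$$X_i=\frac{m_i(k_t)-m_i(k_{t-1})}{\sqrt{\tau\Delta_t}}$$
are functions of those inputs, with conditional laws $\mathcal N(0,\mu_iI_d)$.

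Under the conditioning, $\bar m(k_{t-1})$ is a constant. So agent $o$ can form
$$Y=\frac{n\,(x_o(k_t)-\bar m(k_{t-1}))}{\sqrt{\tau\Delta_t}}.$$
Since $n^2\mathcal R=\tau d\,\mu(\mathcal V)$, (9) and (10) give the unconditional bound
$$\mathbb E\Big\|Y-\sum_iX_i\Big\|^2\le\tfrac12\delta_*d\,\mu(\mathcal V).$$
By Markov's inequality, Corollary 2 applies with probability at least $1/2$ over the conditioning. The window therefore costs at least $c_3dW/4$ expected bits.

**Counting windows.** We have $(\ln k_t)/t\to\ln\gamma$. Bernoulli's inequality gives $\ln\gamma\le(8/\delta_*)\ln C$. Hence
$$\liminf_{K\to\infty}\frac{\mathbb EB(K)}{\ln K}\ge\frac{c_3\delta_*}{32}\cdot\frac{dW}{\ln C}.$$
Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 4

Lemma 1 gives the upper bound.

For the lower bound, encode the bits as independent uniform signs, so that $d=1$, $\mu_v=1$ and $\mu(\mathcal V)=n\le3W$. Repeat the protocol a constant number of times and output the most frequent answer. By Markov's inequality, we can then fix the coins so that the error probability is at most $\beta^2/24$ and the expected cost is within a constant factor of the original.

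Fix $A\not\ni o$. Resample its inputs given $\Pi_{\partial A}$, and call the new sum $S_A'$. By (R), the new input vector has the original law, and the output is unchanged. Thus $\Pr[S_A\ne S_A']\le\beta^2/12$. Also $\mathbb E(S_A-S_A')^4\le48|A|^2$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Var}(S_A\mid\Pi_{\partial A})=\tfrac12\mathbb E(S_A-S_A')^2\le\beta|A|.$$
No set is hidden, so the single coordinate is good. Proposition 1 and Lemma 2 give the lower bound $\Omega(\Lambda(\mathcal G))$. ∎
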